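# When Is Best-Near Selection with a Fixed Radius Asymptotically Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planners RRT-BestNear and SST extend the cheapest node within a radius $r$ of a random sample. Their known guarantees include an error that grows with $r$, and SST\* removes it by sending $r$ to zero. This paper asks whether selection causes any error at all. Suppose that the dynamics and running cost have Lipschitz derivatives, the goal has a positive tolerance, and the optimal cost is approached with a fixed positive clearance. Then RRT-BestNear is asymptotically optimal for every fixed $r$ below an explicit threshold, and SST\* needs to shrink only its pruning radius. If the derivatives are only $\alpha$-Hölder and the goal is entered at a positive rate, the limiting error is $O(r^{(1+\alpha)/(1-\alpha)})$, and this exponent is sharp. When the optimum touches an obstacle, a smooth system can incur an error proportional to $r$. Shortest paths of a ball-shaped robot behave better. If the obstacles never pinch the robot and long edges are allowed, the planner is asymptotically optimal whenever $r$ is smaller than the robot's radius. This can fail for every larger $r$.

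## 1 Introduction

**Planning by Forward Propagation:** A planner that cannot connect two given states can still grow a tree by applying random controls to existing nodes. The quality of its solutions then depends on which nodes it chooses. Li, Littlefield and Bekris (2016) showed that a uniform choice gives asymptotic optimality but very slow convergence. They proposed to sample a state and choose the cheapest node within a distance $r=\delta_{BN}$ of it. This rule defines RRT-BestNear. Adding a pruning step of radius $\delta_s$ gives SST.

**The Price of Selection:** The node chosen in place of a good node may be $2r$ away from it, and this can happen at every edge of a solution. Accordingly, Li et al. bound the limiting cost by $(1+O(\delta))c^*$, where $c^*$ is the optimum and $\delta>r+2\delta_s$. Their optimal variant SST\* shrinks both radii. The two radii play different roles, however. Pruning discards information, while selection only redirects effort. This raises the following question:

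*How much does a fixed selection radius cost in the limit?*

**Summary of Contribution:** In a wide range of problems it costs nothing. Consider the states from which a given control signal leads into the goal. For a smooth system, a ball of fixed radius can roll inside this set. A good node therefore lies in a selection ball that contains only useful states, and any cheaper node that replaces it serves equally well. The results are the following.

a) For smooth systems with a goal tolerance and positive clearance, RRT-BestNear is asymptotically optimal at every sufficiently small fixed radius. So is SST\* with its selection radius frozen (Theorem 12). Controllability is not assumed. If the goal is entered at a positive rate and controls are sampled in the usual way, the number of iterations is polynomial in the inverse accuracy (Corollary 13).

b) For such problems with only $\alpha$-Hölder derivatives, the worst-case limiting error has order $r^{(1+\alpha)/(1-\alpha)}$ (Theorems 14 and 16). A linear error is thus the right answer for Lipschitz systems, and the exponent diverges as $\alpha\to1$.

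c) Clearance cannot be dropped for general smooth systems (Theorem 17). It can be dropped for shortest paths of an unpinched ball of radius $R$, in any dimension (Theorem 15). When edges may be longer than the shortest path, every $r<R$ works, and every $r>R$ fails on some instance (Theorem 18).

| Setting | Limiting error of RRT-BestNear |
|---|---|
| Positive clearance, Lipschitz derivatives | $0$ for $r\le r_0$ |
| Positive clearance, $\alpha$-Hölder derivatives, $0\le\alpha<1$ | order $r^{(1+\alpha)/(1-\alpha)}$ in the worst case |
| Contact, smooth system | can be at least of order $r$ |
| Contact, unpinched ball robot, long edges | $0$ for $r<R$; can be positive for $r>R$ |

*Table 1: The price of a fixed selection radius, under the assumptions of Section 3. Upper bounds hold almost surely. Lower bounds hold with positive probability, so they exclude better almost-sure guarantees.*

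**Paper Overview:** Section 2 reviews earlier work, and Sections 3 and 4 define the problem and the algorithms. Section 5 gives the guarantees. Section 6 gives instances that limit them, in place of an experimental evaluation. Section 7 concludes. The longer proofs are in the appendices.

## 2 Background

**From Heuristics to Asymptotic Optimality:** Urmson and Simmons (2003) introduced cost-biased selection for RRT as a heuristic. Karaman and Frazzoli (2011) showed that the standard RRT is not asymptotically optimal, and obtained optimality by rewiring, which needs a steering function.

**Optimality without Steering:** Apart from uniform selection, there are two main approaches. One refines a spatial resolution, as in SST\*, DIRT (Littlefield and Bekris, 2018) and generalized label correcting (Paden and Frazzoli, 2016). The other adds cost as a coordinate of the search space, as in AO-RRT (Hauser and Zhou, 2016; Kleinbort et al., 2020). At a fixed resolution, recent planners such as Kino-PAX$^+$ (Perrault et al., 2026) and dispersive forward trees (Deshpande and How, 2026) are proved near-optimal.

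**Borrowed Ideas:** Reasoning with preimages of the goal is classical (Lozano-Pérez et al., 1984; Tedrake, 2009). Smooth dynamics are known to propagate interior ball conditions, which is central to the regularity theory of value functions (Cannarsa and Sinestrari, 1995; Cannarsa and Frankowska, 2006). Trading a Hölder gradient for a Lipschitz gradient and an additive error is familiar in first-order optimization, where the same exponent occurs (Devolder et al., 2014). The no-pinch condition below is the usual regularity condition for distance functions (Fu, 1985).

**Closely Related Contributions:** The algorithms and Lemma 6 are due to Li et al. (2016). Moncton and Frew (2026) observed that cheap nodes can permanently "crowd out" the trajectories close to an optimal one. They revised the proof for SST accordingly, keeping the same near-optimality bound. The lower bounds here apply that phenomenon to selection and quantify it. No earlier work appears to prove exact optimality at a fixed selection radius, or to determine the order of the error that this radius causes.

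## 3 Problem Setup

The system is $\dot x=f(x,u)$, with $x\in\mathbb R^d$ and $u$ in a compact subset $\mathbb U$ of a Euclidean space. The cost of a trajectory is $\int L(x,u)\,dt$, where $L$ is continuous and $0<L_-\le L\le L_+$. Trajectories will be parameterized by their accumulated cost $s$, so that
$$dx/ds=g(x,u),\qquad g=f/L .$$
States are sampled from a bounded open set $\mathbb X$ of volume $\mu(\mathbb X)$. The free space $\mathbb X_f\subseteq\mathbb X$ and the goal $\mathbb X_G$ are open. A *solution* is a trajectory in $\mathbb X_f$ from $x_0$ to $\mathbb X_G$, with a measurable control. The closed ball of radius $t$ around $x$ is $\mathcal B_t(x)$.

**Assumption 1** (Smoothness of Order $\alpha\in[0,1]$). There are positive constants $M,K,K_u,H$ such that $|g|\le M$ and
$$|g(x,u)-g(x',u')|\le K|x-x'|+K_u|u-u'|.$$
If $\alpha>0$, then also $\|D_xg(x,u)-D_xg(x',u)\|\le H|x-x'|^\alpha$. If $\alpha=0$, then $H=K$.

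If $f$ and $L>0$ are $C^2$ near $\overline{\mathbb X}\times\mathbb U$, this holds with $\alpha=1$ after a modification outside $\mathbb X$.

**Assumption 2** (Goal Tolerance). $\mathbb X_G=\{x:\operatorname{dist}(x,Z)<\rho\}$ for a closed set $Z$ and some $\rho>0$. The *depth* of $x$ is $\rho-\operatorname{dist}(x,Z)$.

**Definition 3** (Clearance). A trajectory has clearance $\delta$ if all its states are at distance at least $\delta$ from the complement of $\mathbb X_f$. The infimum of the costs of solutions is $c^*$, which is assumed finite. The infimum over solutions with clearance $\delta$ is $c_\delta$.

**Definition 4** ($\delta$-Regular Problem). A problem is $\delta$-regular if there are $\kappa,\bar s>0$ and a trajectory $\pi^*$ from $x_0$, with clearance $\delta$, such that $\pi^*(c^*+s)$ has depth at least $\kappa s$ for $0<s\le\bar s$.

Thus an optimal trajectory keeps away from the obstacles and enters the goal at a positive rate. In that case $c_\delta=c^*$. The next class of problems allows contact.

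**Definition 5** (Ball Robot Problem). Let $d\ge2$, and let $O\subset\mathbb R^d$ be closed with bounded complement $\mathbb X$. A robot of radius $R$ has free space $\mathbb X_f=\{x:\operatorname{dist}(x,O)>R\}$. Its dynamics are $\dot x=u$ with $|u|=1$, its cost is length, and its goal is any open set. It is *unpinched* if no $x\in\partial\mathbb X_f$ lies in the convex hull of its nearest points in $O$.

## 4 Algorithms

RRT-BestNear starts with the root $x_0$ and repeats three steps. All random draws are independent.

1. *Selection.* Sample $y$ uniformly from $\mathbb X$. Select a cheapest active node in $\mathcal B_r(y)$. If there is none, select an active node nearest to $y$.
2. *Propagation.* Draw a control from a distribution $\nu$ with full support on $\mathbb U$. Apply it for a duration drawn uniformly from $(0,T)$.
3. *Insertion.* If the resulting edge lies in $\mathbb X_f$, add its endpoint to the tree.

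In RRT-BestNear all nodes are active. SST also keeps a growing set of *witnesses*. An endpoint is assigned to its nearest witness, or becomes a witness itself if none is within $\delta_s$. Only the cheapest endpoint assigned to each witness is active. By convention, $\delta_s=0$ denotes RRT-BestNear. SST\* calls SST repeatedly with decreasing radii, and here each call starts from the root.

Let $Y_n$ be the least cost of a solution found in the first $n$ iterations, and let $Y_\infty=\lim Y_n$. The planner is *asymptotically optimal* on a problem if $Y_\infty=c^*$ almost surely.

**Lemma 6** (Li et al., 2016). *After a collision-free edge has ended at $x$ with cost $c$, there is always an active node in $\mathcal B_{2\delta_s}(x)$ with cost at most $c$.*

**Proof:** The witness of $x$ is never removed. Its active node stays within $\delta_s$ of it, and is replaced only by cheaper nodes. ∎

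**Lemma 7.** *In RRT-BestNear, if every closed $r$-ball containing a node $v$ also contains a strictly cheaper node, then $v$ is never selected again.*

**Proof:** This is immediate for samples within $r$ of $v$. For a farther sample $y$, take the $r$-ball through $v$ centered on the segment $[v,y]$. It contains another node, which is strictly closer to $y$ than $v$ is. ∎

## 5 Analysis

Sections 5.1–5.3 use Assumptions 1 and 2. Fix $\delta>0$ and a finite $C>c_\delta$, and put
$$\Lambda=e^{KC},\quad a=\min\Big\{\rho,\frac{\delta}{8\Lambda}\Big\},\quad r_1=\frac a{16\Lambda^3},\quad r_0=\min\Big\{r_1,\frac1{4CH\Lambda^3}\Big\}.$$
If $\alpha=1$, assume $0<r\le r_0$ and put $\omega=0$. If $\alpha<1$, assume $0<r\le r_1$ and put
$$\omega=2\Lambda CH\,\big(4A_dCH\Lambda^3r\big)^{\frac{1+\alpha}{1-\alpha}}.$$
Here $A_d=\int|\nabla\chi|$, for a fixed smooth radial probability density $\chi$ supported in the unit ball.

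### 5.1 Properties of Propagation

**Lemma 8.** *There is a field $\bar g$, with the same constants $M,K,K_u$ as $g$, such that $|g-\bar g|\le\theta:=\omega/(2\Lambda C)$ and $D_x\bar g$ is Lipschitz in $x$ with constant $\bar H\le1/(4C\Lambda^3r)$.*

**Proof:** For $\alpha=1$, take $\bar g=g$. Otherwise put
$$\bar g(x,u)=\int g(x-\sigma w,u)\chi(w)\,dw,\qquad \sigma=(4A_dCH\Lambda^3r)^{1/(1-\alpha)}.$$
Since $\chi$ has mean zero, $|g-\bar g|\le H\sigma^{1+\alpha}=\theta$. Moving one derivative onto $\chi$ and using $\int\nabla\chi=0$ gives $\bar H\le A_dH\sigma^{\alpha-1}$. For $\alpha=0$, both estimates follow directly from the Lipschitz bound. ∎

The next statement is the standard chattering approximation.

**Lemma 9.** *Every trajectory of cost $c\le C$ is uniformly within $2M\Lambda C/N$ of a trajectory with the same start and cost whose control has at most $(d+1)N$ constant pieces, each of cost at most $C/N$.*

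**Proof:** Divide $[0,c]$ into intervals of length $h=c/N$. Let $x_j$ be the state at the start of the $j$th interval. By Carathéodory's theorem, the average of $g(x_j,u(s))$ over this interval is a convex combination of $d+1$ points of $g(x_j,\mathbb U)$. Apply the corresponding controls in those proportions. The errors at the division points satisfy $e_{j+1}\le(1+Kh)e_j+2KMh^2$, so $e_j\le2Mh(\Lambda-1)$. Between division points the error grows by at most $2Mh$. ∎

Now fix a solution $\pi$ with cost $c\le C$ and clearance $\delta/2$. Suppose that its control equals $u_i$ on $[s_i,s_{i+1})$, where $0=s_0<\dots<s_k=c$ and $\Delta_i:=s_{i+1}-s_i\le L_-T$. Suppose also that it ends at depth at least $\omega+\varepsilon$, where $\varepsilon>0$ and $\omega+\varepsilon\le a/2$. Such a $\pi$ is called a *$(k,\varepsilon)$-reference*.

Move from $\pi(c)$ toward a nearest point of $Z$ by the distance $a-\omega-\varepsilon$, stopping if that point is reached. Call the result $z$. The open ball of radius $a$ around $z$ lies in $\mathbb X_G$. Let $\Phi_s$ be the flow of $\bar g$ from cost $s$ to cost $c$ under the control of $\pi$, and define
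$$\varphi_s(x)=|\Phi_s(x)-z|.$$

By Gronwall's inequality, $\Phi_s$ and its inverse are $\Lambda$-Lipschitz. Applied to the variational equation, the same inequality shows that $D\Phi_s$ is Lipschitz with constant $\bar HC\Lambda^2\le1/(4\Lambda r)$. Along any Lipschitz curve, the derivative of $\Phi_s(x(s))$ is $D\Phi_s\,(x'-\bar g)$. Hence
$$\big|\varphi_{s'}(x(s'))-\varphi_s(x(s))\big|\le\Lambda\int_s^{s'}|x'(t)-\bar g(x(t),u(t))|\,dt. \tag{1}$$
In particular, $\varphi_s(\pi(s))\le a-\varepsilon-\omega/2$ for all $s$. If $\varphi_s(x)\le a$, then $|x-\pi(s)|\le2a\Lambda\le\delta/4$. Since $r<\delta/4$,
$$\varphi_s(x)\le a\quad\Longrightarrow\quad\mathcal B_r(x)\subset\mathbb X_f. \tag{2}$$

### 5.2 Selection with Arbitrarily Small Loss

In the following lemma, the loss $2\Lambda\eta$ can be made as small as desired while $r$ stays fixed.

**Lemma 10.** *Let $a/2\le b\le a$, $\varphi_s(x)\le b$ and $0<\eta\le r/2$. The points $y$ such that $|y-x|<r$ and $\varphi_s\le b+2\Lambda\eta$ on $\mathcal B_r(y)$ have total volume at least $\beta_d\,r^{(d-1)/2}\eta^{(d+1)/2}$, where $\beta_d>0$ depends only on $d$.*

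**Proof:** Put $m=\varphi_s(x)$. If $m\le b-2\Lambda r$, every $y$ with $|y-x|<r$ qualifies. Otherwise $m\ge a/4$, and $p=\nabla\varphi_s(x)$ satisfies $\Lambda^{-1}\le|p|\le\Lambda$. For vectors $w\ne0$ and $w'$,
$$|w+w'|\le|w|+\frac{w\cdot w'}{|w|}+\frac{|w'|^2}{2|w|}. \tag{3}$$
Together with Taylor's formula for $\Phi_s$ and the bound $r\le r_1$, this gives, for every $\xi$,
$$\varphi_s(x+\xi)\le m+p\cdot\xi+\Big(\frac{2\Lambda^2}a+\frac1{8\Lambda r}\Big)|\xi|^2\le m+p\cdot\xi+\frac{|\xi|^2}{4\Lambda r}.$$

Let $e$ be a unit vector within $\sqrt{\eta/r}$ of $p/|p|$. If $x+\xi\in\mathcal B_r(x-re)$, then $e\cdot\xi\le-|\xi|^2/(2r)$. Therefore
$$\frac{p\cdot\xi}{|p|}\le-\frac{|\xi|^2}{2r}+|\xi|\sqrt{\frac\eta r}\le-\frac{|\xi|^2}{4r}+\eta .$$
It follows that $\varphi_s\le m+\Lambda\eta$ on $\mathcal B_r(x-re)$. Since $\varphi_s$ is $\Lambda$-Lipschitz, every $y=x-te$ with $r-\eta<t<r$ qualifies. In polar coordinates, these points have volume at least a dimensional constant times $\eta\,r^{d-1}(\eta/r)^{(d-1)/2}$. ∎

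Define
$$\eta=\min\Big\{\frac r2,\frac{\varepsilon}{4k(M+4)\Lambda}\Big\},\qquad\varepsilon_u=\frac\varepsilon{4\Lambda K_uC},$$
$$q=\frac{\beta_d\,r^{(d-1)/2}\,\eta^{(d+3)/2}}{\mu(\mathbb X)\,L_+T}\;\inf_{u\in\mathbb U}\nu(\mathcal B_{\varepsilon_u}(u)).$$
Compactness of $\mathbb U$ and full support of $\nu$ give $q>0$.

**Theorem 11.** *Let $\pi$ be a $(k,\varepsilon)$-reference, and let $0\le\delta_s\le\eta$. The expected number of iterations until $Y_n\le\operatorname{cost}(\pi)$ is at most $k/q$.*

**Proof:** Put $b_0=a-\varepsilon-\omega/2$ and
$$b_{i+1}=b_i+\Lambda(\theta+K_u\varepsilon_u)\Delta_i+(M+4)\Lambda\eta.$$
Then $a/2\le b_0\le\dots\le b_k\le a-\varepsilon/2$. Also $2\Lambda\eta\le\varepsilon/8$.

Say that *stage $i$ is reached* once the root, or the endpoint of a collision-free edge, has cost at most $s_i$ and satisfies $\varphi_{s_i}\le b_i$. The root reaches stage $0$. Suppose that stage $i<k$ has been reached. If $\Delta_i\le\eta$, then (1) for a constant curve shows that the same point reaches stage $i+1$. Otherwise, condition on the past and consider the next iteration.

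By Lemma 6, some active node $x$ has cost at most $s_i$ and $\varphi_{s_i}(x)\le b_i+2\Lambda\eta$. Apply Lemma 10 to $x$. The resulting samples lie in $\mathbb X$ by (2). For each of them the selection ball contains $x$. So the selected node costs at most $s_i$, and it satisfies $\varphi_{s_i}\le b_i+4\Lambda\eta$.

Suppose that the control is within $\varepsilon_u$ of $u_i$, and that the cost of the edge lies in $(\Delta_i-\eta,\Delta_i)$. Given the node and the control, the latter has probability at least $\eta/(L_+T)$. Parameterize the edge by cost, starting at $s_i$, and let it rest at its endpoint until $s_{i+1}$. The integrand in (1) is at most $\theta+K_u\varepsilon_u$ during the motion, and at most $M$ at rest. Hence $\varphi_s\le b_{i+1}$ throughout. By (2) the edge is collision-free, and its endpoint reaches stage $i+1$.

Each iteration thus advances a stage with conditional probability at least $q$. At stage $k$, Lemma 6 gives a node of cost at most $c$ within distance $b_k+2\Lambda\eta<a$ of $z$. That node lies in the goal. ∎

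### 5.3 RRT-BestNear: Optimal without Shrinking

**Theorem 12.** *Let Assumptions 1 and 2 hold with $\alpha=1$, and fix $0<r\le r_0$. Then RRT-BestNear satisfies $Y_\infty\le c_\delta$ almost surely. The same holds for SST\* with selection radius fixed at $r$, provided that its pruning radii tend to zero and the lengths of its calls tend to infinity. If $c_\delta=c^*$, both planners are asymptotically optimal.*

**Proof:** Take a solution with clearance $\delta$ and cost $c<C$. It ends at positive depth. Since $\omega=0$, Lemma 9 turns it into a $(k,\varepsilon)$-reference of the same cost, for some $k$ and $\varepsilon$. Theorem 11 gives $Y_\infty\le c$ almost surely for RRT-BestNear.

For SST\*, every sufficiently late call has $\delta_s\le\eta$ and at least $2k/q$ iterations. By Markov's inequality, it finds a solution of cost at most $c$ with probability at least $1/2$. The calls are independent, so almost surely one of them succeeds.

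Finally, let $c$ tend to $c_\delta$ along a sequence. ∎

**Corollary 13.** *In addition, let the problem be $\delta$-regular, and suppose that $\nu(\mathcal B_t(u))\ge\mathrm{const}\cdot t^l$ for all $u\in\mathbb U$ and $t\le1$. The expected number of iterations until RRT-BestNear finds a solution of cost at most $c^*+\varepsilon$ is $O(\varepsilon^{-(d+l+4)})$. If $\pi^*$ has a piecewise constant control, it is*
$$O\big(\varepsilon^{-(\frac{d+1}2+l+1)}\big).$$
*The constants depend on the problem and on the parameters of the planner.*

**Proof:** Stop $\pi^*$ at cost $c^*+\varepsilon$, where its depth is at least $\kappa\varepsilon$. If its control is piecewise constant, Theorem 11 applies with $k=O(1)$ and $\eta$ of order $\varepsilon$. In general, Lemma 9 gives $k$ of order $1/\varepsilon$ and $\eta$ of order $\varepsilon^2$. ∎

For comparison, the schedule of Li et al. spends at least order $\varepsilon^{-(d+l+1)}$ iterations on a call whose radii have order $\varepsilon$. In their piecewise constant setting, a fixed radius replaces $d$ by $(d+1)/2$, because the useful samples fill a thin cap of a large ball and not just a small ball. This compares guarantees, and is not a lower bound for SST\*.

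**Theorem 14.** *Let Assumptions 1 and 2 hold with $0\le\alpha<1$, and let the problem be $\delta$-regular. For all sufficiently small $r$, RRT-BestNear almost surely satisfies*
$$Y_\infty-c^*\le\omega/\kappa=O\big(r^{(1+\alpha)/(1-\alpha)}\big).$$

**Proof:** Take $r\le r_1$ so small that $\omega<a/2$ and $\omega/\kappa<\min\{\bar s,C-c^*\}$. For small $\varepsilon>0$, stop $\pi^*$ at cost $c^*+(\omega+2\varepsilon)/\kappa$. Lemma 9 gives a $(k,\varepsilon)$-reference of that cost. Apply Theorem 11 and let $\varepsilon\to0$. ∎

### 5.4 Shortest Paths with Contact

Theorem 12 does not give optimality when the best path slides along an obstacle. For a ball robot another mechanism takes over. The sampler also draws colliding states. A selection ball that lies almost entirely among colliding states meets the free space in an arbitrarily small cap, so selection is precise near obstacles.

Let $\gamma$ be a shortest path in $\overline{\mathbb X_f}$ from $x_0$ to $\overline{\mathbb X_G\cap\mathbb X_f}$. Consider its points that are at least $T/4$ away, in arc length, from all its contacts with $\partial\mathbb X_f$. Let $\delta_\gamma$ be their least distance from $\partial\mathbb X_f$, or $\infty$ if there are no such points. By compactness, $\delta_\gamma>0$.

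**Theorem 15.** *RRT-BestNear is asymptotically optimal on an unpinched ball robot problem in each of the following cases:*

1. *$T>c^*$ and $0<r<R$;*
2. *$T>0$ is arbitrary and $0<r<\min\{R,\,T/4,\,\delta_\gamma/2\}$.*

The proof is in Appendix A. It requires no smoothness of $O$, no uniqueness of the shortest path, and no bound on the number of contacts.

## 6 Evaluation on Hard Instances

The following results concern RRT-BestNear. The first shows that the exponent in Theorem 14 is sharp. In particular, Theorem 12 fails for every $\alpha<1$.

**Theorem 16.** *For each $\alpha\in[0,1)$ there are a constant $c_0>0$ and a planar $1$-regular problem, satisfying Assumptions 1 and 2 with $\mathbb U=[-1,1]$, such that*
$$\mathbb P\big(Y_\infty\ge c^*+c_0\,r^{(1+\alpha)/(1-\alpha)}\big)>0$$
*for all $r\in(0,1]$, all $T\ge6$ and every $\nu$ of full support. If $\nu$ has density proportional to $e^{-1/|u|}$ and $T$ is fixed, this probability tends to one as $r\to0$.*

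**Theorem 17.** *There is a planar problem with $C^\infty$ dependence on the state, satisfying Assumptions 1 and 2 with $\alpha=1$ and having one circular obstacle, such that $\mathbb P(Y_\infty\ge c^*+c_0r)>0$ for all $r\in(0,1]$. Here $c_0>0$ is a constant, $T\ge6$, and $\nu$ is any distribution of full support.*

**Theorem 18.** *For every $r>R$ there is a planar unpinched ball robot problem, with $T>c^*$, such that $\mathbb P(Y_\infty>c^*)>0$.*

Theorems 16 and 17 are proved in Appendix B, and Theorem 18 in Appendix C. In each case, finitely many cheap nodes permanently prevent the selection of nodes that a nearly optimal solution would need.

## 7 Discussion and Conclusion

**Parameter Selection:** For smooth problems with clearance, the selection radius has to fit the geometry of the problem, but it need not depend on the desired accuracy. Only the pruning radius has to vanish. The threshold $r_0$ comes from worst-case Gronwall estimates, so it is likely to be conservative.

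**Sampling Colliding States:** The proof of Theorem 15 uses samples outside the free space. It does not cover implementations that reject them before selection.

**Open Cases:** The case $r=R$ is not settled here, and the exponents in Corollary 13 are not claimed to be sharp. Theorems 15 and 17 also leave open which systems with drift remain optimal under contact.

## References

- Cannarsa, P. and Frankowska, H. (2006). Interior sphere property of attainable sets and time optimal control problems. *ESAIM: COCV* 12, 350–370.
- Cannarsa, P. and Sinestrari, C. (1995). Convexity properties of the minimum time function. *Calculus of Variations and PDE* 3.
- Deshpande, S. A. and How, J. P. (2026). Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314.
- Devolder, O., Glineur, F. and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming* 146.
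- Fu, J. H. G. (1985). Tubular neighborhoods in Euclidean spaces. *Duke Mathematical Journal* 52.
- Hauser, K. and Zhou, Y. (2016). Asymptotically optimal planning by feasible kinodynamic planning in a state-cost space. *IEEE Transactions on Robotics* 32(6), 1431–1443.
- Karaman, S. and Frazzoli, E. (2011). Sampling-based algorithms for optimal motion planning. *IJRR* 30(7), 846–894.
- Kleinbort, M., Granados, E., Solovey, K., Bonalli, R., Bekris, K. E. and Halperin, D. (2020). Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space. *ICRA*. arXiv:1909.05569.
- Li, Y., Littlefield, Z. and Bekris, K. E. (2016). Asymptotically optimal sampling-based kinodynamic planning. *IJRR* 35(5), 528–564. arXiv:1407.2896.
- Littlefield, Z. and Bekris, K. E. (2018). Efficient and asymptotically optimal kinodynamic motion planning via dominance-informed regions. *IROS*.
- Lozano-Pérez, T., Mason, M. T. and Taylor, R. H. (1984). Automatic synthesis of fine-motion strategies for robots. *IJRR* 3(1).
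- Moncton, M. and Frew, E. (2026). Achieving asymptotic near-optimality without δ-similarity. arXiv:2609.04464.
- Paden, B. and Frazzoli, E. (2016). A generalized label correcting method for optimal kinodynamic motion planning. *WAFR*.
- Perrault, N., Ho, Q. H. and Lahijanian, M. (2026). Kino-PAX$^+$: near-optimal massively parallel kinodynamic sampling-based motion planner. arXiv:2602.02846.
- Tedrake, R. (2009). LQR-trees: feedback motion planning on sparse randomized trees. *RSS*.
- Urmson, C. and Simmons, R. (2003). Approaches for heuristically biasing RRT growth. *IROS*.

## Appendix A

This appendix proves Theorem 15. Symbols introduced in an appendix are local to it.

Write $F=\mathbb X_f$, and call $\operatorname{ht}(x)=\operatorname{dist}(x,O)-R$ the *height* of $x$. Let $d_F$ be the shortest-path distance in $\overline F$. Constants in $O(\cdot)$ estimates depend only on the obstacles, $R$, $r$ and $T$.

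**Geometry.** Three facts are needed.

*(G1) There are $A,t_0>0$ with the following property. Any $x\in\overline F$ with $\operatorname{ht}(x)\le t\le t_0$ can be lifted to height $t$ along a segment in $\overline F$ of length at most $At$.*

Separate a point $x_*\in\partial F$ from the convex hull of its nearest obstacle points. Nearest-point sets are upper semicontinuous. So there are a unit vector $n$ and $\beta>0$ such that $n\cdot(x-o)\ge\beta|x-o|$ for all $x$ near $x_*$ and all $o\in O$ nearest to $x$. In this neighborhood the height increases at rate at least $\beta$ in direction $n$. Every $x\in\overline F$ is within $\operatorname{ht}(x)$ of $\partial F$, so compactness of $\partial F$ gives (G1).

*(G2) If $\operatorname{ht}(x)\ge0$ and $\operatorname{ht}(x')>|x-x'|^2/(2R)$, then $(x,x']\subset F$.*

Indeed, for $o\in O$ and $0<t\le1$,
$$|(1-t)x+tx'-o|^2=(1-t)|x-o|^2+t|x'-o|^2-t(1-t)|x-x'|^2>R^2.$$

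*(G3) For sufficiently close $x,x'\in\overline F$, $\;d_F(x,x')\le|x-x'|+O(|x-x'|^2)$.*

To see this, lift $x'$ to height $4|x-x'|^2/R$ if it is lower, and apply (G2).

Thus $d_F$ is continuous where it is finite. Shortest paths exist by compactness, and they are locally straight inside $F$.

Call $z'$ *safely visible* from $z\in\overline F$ if some $q\in[z,z']$ satisfies $\operatorname{ht}(q)>|z-q|^2/(2R)$ and $[q,z']\subset F$. By (G2), every segment from a point of $F$ near $z$ to a point near $z'$ then lies in $F$.

**The limiting tree.** Let $\mathcal N$ be the closure of the set of pairs (node, cost). Let $\mathcal S$ be the set of subsequential limits of the pairs selected in successive iterations. Both sets are closed, and their elements $(x,c)$ satisfy $c\ge d_F(x_0,x)$. Almost surely, the following hold for all choices of the points involved.

*(S1) If $(x,c)\in\mathcal N$ and $|y-x|<r$, then some $(z,c')\in\mathcal S$ has $z\in\mathcal B_r(y)$ and $c'\le c$.*

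Since $r<R$, the point $y$ lies in $\mathbb X$. Almost surely every tail of the sample sequence is dense in $\mathbb X$. For each $j$, choose a node within $\min\{1/j,(r-|y-x|)/3\}$ of $x$ with cost at most $c+1/j$. Then choose a later iteration, different for each $j$, whose sample is within the same distance of $y$. The node selected in that iteration costs at most $c+1/j$ and lies within $r+1/j$ of $y$. Pass to a convergent subsequence.

*(S2) If $(z,c)\in\mathcal S$, $|z-z'|<T$, and $z'$ is safely visible from $z$, then $(z',c+|z-z'|)\in\mathcal N$.*

The displacement drawn in an iteration has full support in $\mathcal B_T(0)$, and is independent of the past and of the selected pair. Fix a rational open box of pairs and a rational open box of displacements inside $\mathcal B_T(0)$. By the conditional Borel–Cantelli lemma, if the first is hit infinitely often, then almost surely both are hit together infinitely often. There are countably many such boxes, which gives (S2).

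The rest of the proof is deterministic. For small $h>0$, put $t_h=4h^2/R$.

**Lemma 19.** *Let $h$ be sufficiently small, let $x\in\overline F$ have height at most $t_h$, and let $e$ be a unit vector. There is $y$ with $|y-x|<r$ such that every $z\in\overline F\cap\mathcal B_r(y)$ satisfies*
$$|z-x|=O(h^{0.9}),\qquad e\cdot(z-x)\ge-O(h^{1.1}).$$

**Proof:** Let $o\in O$ be nearest to $x$, and let $n=(x-o)/|x-o|$. Choose a unit vector $\tau\perp n$ such that $e$ is in the span of $\tau,n$ and $e\cdot\tau\ge0$. Put
$$\sigma=h^{0.9},\qquad r'=\sqrt{\frac{r^2-h^2}{1+\sigma^2}}\in[r/2,r),\qquad y=x-r'(n-\sigma\tau).$$
Then $|y-x|^2=r^2-h^2$. Write $\xi=z-x$. The inequalities $|z-o|\ge R$ and $|z-y|\le r$ give
$$-\frac{|\xi|^2}{2R}-t_h\;\le\;n\cdot\xi\;\le\;\sigma\,\tau\cdot\xi-\frac{|\xi|^2}{2r}+\frac{h^2}r .$$
Hence
$$\Big(\frac1{2r}-\frac1{2R}\Big)|\xi|^2\le\sigma\,\tau\cdot\xi+O(h^2).$$
Since $r<R$, it follows that $|\xi|=O(\sigma)$ and $\tau\cdot\xi\ge-O(h^2/\sigma)$. The two-sided bound then gives $|n\cdot\xi|=O(\sigma^2)$. These estimates imply the claim. ∎

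**Lemma 20.** *If $(z_0,c_0)\in\mathcal S$ and $d_F(z_0,b)<T$, then $(b,c)\in\mathcal N$ for some $c\le c_0+d_F(z_0,b)$.*

**Proof:** By continuity and closedness, it suffices to treat $b\in F$. Put $W=d_F(\cdot,b)$, and take $h$ small, with $\operatorname{ht}(b)>t_h+h^{0.6}$. Starting from $(z_0,c_0)$, alternate the following steps until $b$ is reached.

*Propagation.* Let $(z,c)\in\mathcal S$ with $W(z)<T$. If $W(z)\le h$, take $x=b$. Otherwise, let $q$ be the point at arc length $h$ on a shortest path from $z$ to $b$.

- If $\operatorname{ht}(q)\le t_h$, let $x$ be the lift of $q$ to height $t_h$. Then $|z-x|\le h+At_h\le2h$ and $W(x)\le W(z)-h+At_h$.
- If $\operatorname{ht}(q)>t_h$, then by (G2) the path is straight up to $q$. It continues straight until it next has height $t_h$ or reaches $b$. Let $x$ be that point.

In every case $x$ is safely visible from $z$, and $|z-x|<T$. So (S2) gives a pair in $\mathcal N$ at $x$, for which cost plus $W$ has increased by at most $O(h^2)$. Either $x=b$, or $\operatorname{ht}(x)=t_h$ and $W(x)\le W(z)-h/2$.

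*Selection.* Let $(x,c)\in\mathcal N$ with $\operatorname{ht}(x)=t_h$. Then $W(x)>\ell:=h^{0.6}$. Let $q$ be the point at arc length $\ell$ on a shortest path from $x$ to $b$. By (G3), $\ell/2\le|x-q|\le\ell$. Apply Lemma 19 with $e=(q-x)/|q-x|$, and then (S1). This gives $(z,c')\in\mathcal S$ with $c'\le c$. By (3),
$$|z-q|\le\ell+O(h^{1.1})+O(h^{1.8}/\ell).$$
Using (G3) and $W(q)=W(x)-\ell$,
$$W(z)\le|z-q|+O(\ell^2)+W(q)\le W(x)+O(h^{1.1}).$$

Each full round decreases $W$ by at least $h/4$. So $W$ stays below $T$, and $b$ is reached after $O(1/h)$ rounds. Each round increases cost plus $W$ by at most $O(h^{1.1})$. The final cost is therefore at most $c_0+W(z_0)+O(h^{0.1})$. Let $h\to0$. ∎

**Proof of Theorem 15:** Parameterize $\gamma$ by arc length on $[0,\bar c\,]$, where $\bar c\le c^*$. Call $t$ *secured* if $(\gamma(t),t)\in\mathcal S$. By (S1) at the root, $0$ is secured.

Suppose that a secured $t$ satisfies $\bar c-t<T$. Apply Lemma 20 to points of $\mathbb X_G\cap F$ tending to $\gamma(\bar c)$. Since the goal is open, this gives $Y_\infty\le\bar c$, and hence $Y_\infty=c^*$. Taking $t=0$ proves case 1.

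For case 2, let $t$ be secured with $\bar c-t\ge T$. If $\gamma$ has a contact in $(t+T/4,\,t+3T/4)$, let $t'$ be its parameter. Otherwise let $t'=t+T/2$. Lemma 20 and the minimality of $\gamma$ give $(\gamma(t'),t')\in\mathcal N$.

There is a closed $r$-ball through $\gamma(t')$ in which $\gamma(t')$ is the only point $z\in\overline F$ with $d_F(x_0,z)\le t'$:

- At a contact, take the ball internally tangent at $\gamma(t')$ to $\mathcal B_R(o)$, where $o$ is a nearest obstacle point.
- Otherwise $\gamma(t')$ is farther than $2r$ from $\partial F$. For $r'$ slightly larger than $r$, the path is then straight on $[t',t'+r']$. Take $\mathcal B_r(\gamma(t'+r))$. A point $z$ of this ball with $d_F(x_0,z)\le t'$ must satisfy $|z-\gamma(t'+r')|\ge r'$, by minimality of $\gamma$. This forces $z=\gamma(t')$.

Move the center of this ball slightly toward $\gamma(t')$, apply (S1), and let the displacement tend to zero. Since $\mathcal S$ is closed, $t'$ is secured. Each repetition advances by at least $T/4$, so eventually $\bar c-t<T$. ∎

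## Appendix B

**Proof of Theorem 16.**

*The instance.* Put $p=1+\alpha$ and $\lambda=1/100$. Choose smooth functions as follows:

- $0\le\chi\le2$, with support in $[0,1]$ and integral $1$;
- $0\le e_1\le1$, equal to $1$ for $x\le3$ and to $0$ for $x\ge4$, and $e_2(x)=e_1(8-x)$;
- $0\le b\le1$, equal to $1$ on $[2,6]$ and to $0$ outside $[1,7]$, with $|b'|\le2$.

Let $\psi:\mathbb R\to[0,2]$ equal $|y|^p$ on $[-1,1]$, be smooth away from $0$, and be constant for large $|y|$. The state is $(x,y)$, the root is the origin, and
$$\dot x=1,\qquad\dot y=\chi(x)u,$$
$$L=1+\lambda\big[e_1(x)|u|^p+e_2(x)(1-u)-10\,b'(x)\psi(y)\big].$$
Let $\mathbb X=\mathbb X_f=(-2,10)\times(-3,3)$ and $\mathbb X_G=\{x>8\}$. Since $L\ge0.6$, Assumptions 1 and 2 hold.

Along a trajectory, let $D$ be the accumulated integral of $e_1|u|^p+e_2(1-u)$. It is nondecreasing. For $x\ge1$, the coordinate $y$ is constant and $|y|\le1$. Direct integration and Jensen's inequality give
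$$\text{cost}=x+\lambda\big(D-10\,b(x)|y|^p\big),\qquad|y|^p\le2D\qquad(x\ge1). \tag{4}$$
So a solution costs more than $8+\lambda D$. Using $u=0$ until $x=4$ and $u=1$ afterwards gives $D=0$. Hence $c^*=8$, and the problem is $1$-regular.

Define $w$ by $\lambda rw^p=100w^2$. Then $w=(r/10^4)^{1/(2-p)}\le r/10^4$. Put $D_0=(w/200)^p$, and define $x_w\in(4,\,5+w^p]$ by $\int_4^{x_w}e_2=w^p$.

*What a cheap solution needs.* Consider a solution in the tree with cost below $8+\lambda D_0$, so that $D<D_0$. It has a node $v=(x_v,y_v)$ with $2.5\le x_v\le x_w$. Otherwise a single edge would span this interval, giving
$$D\ge|u|^p/2+(1-u)w^p\ge\min\{1/8,\,w^p/2\}>D_0.$$
The node $v$ is not terminal, so it was selected. By (4),
$$|y_v|\le w/100,\qquad\operatorname{cost}(v)\ge x_v-\lambda w^p/10. \tag{5}$$
Also $\int_0^1|u|^p<D_0$, so some edge leading to $v$ uses a control with $|u|<w/200$.

*Decoys.* Call a node a *decoy* if it is a child of the root, its control satisfies $w\le|u|\le2w$, and $x\in[2,\,x_w+w^p]$. A decoy has $y=u$ and $D\le4|u|^p+4w^p\le8|u|^p$. By (4), its cost is at most $x-2\lambda w^p$.

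Partition $[2,\,x_w+w^p]$ into cells with lengths between $\lambda w^p/4$ and $\lambda w^p/2$. Let $E$ be the event that every cell receives decoys of both signs before any control with $|u|<w/200$ is drawn. On $E$, all these decoys are created before $v$.

Consider an $r$-ball containing $v$, with center $v+(A,B)$. On $E$ there is a decoy $v+(\xi,\zeta)$ such that
$$A\xi\ge0,\quad B\zeta\ge0,\quad\tfrac12\lambda w^p\le|\xi|\le\tfrac32\lambda w^p,\quad0.99w\le|\zeta|\le2.01w.$$
This decoy lies in the ball if
$$\xi^2+\zeta^2\le(r^2-A^2-B^2)+2A\xi+2B\zeta.$$
The left side is below $5w^2$, and the three terms on the right are nonnegative. If $|A|\ge r/2$, the second is at least $50w^2$. If $|B|\ge r/2$, the third is at least $0.99rw$. Otherwise the first is at least $r^2/2$. So the inequality holds.

The decoy costs at most $x_v-\lambda w^p/2$, which is less than $\operatorname{cost}(v)$ by (5). By Lemma 7, $v$ is never selected, a contradiction. Therefore, on $E$,
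$$Y_\infty\ge8+\lambda D_0=c^*+c_0\,r^{p/(2-p)}.$$

*The probability of $E$.* A sample within $r$ of the root always selects the root. So a given cell receives a decoy of a given sign whenever the sample, control and duration fall in a fixed set. This set has probability at least
$$\mathrm{const}\cdot r^2w^p\min_\pm\nu(\pm[w,2w]).$$
The first iterations may fill the cells one after another, so $\mathbb P(E)>0$. The draws are independent across iterations, and there are $O(w^{-p})$ cells. A union bound gives
$$1-\mathbb P(E)\le O(r^{-2}w^{-2p})\,\frac{\nu\big((-w/200,\,w/200)\big)}{\min_\pm\nu(\pm[w,2w])}.$$
For the density proportional to $e^{-1/|u|}$, the last ratio is $O(e^{-199/w})$. The bound then tends to zero with $r$. ∎

**Proof of Theorem 17.** Take the preceding instance with $p=1$, and add a second control $j\in\{-1,1\}$. Let $\hat y$ be a smooth, compactly supported function of $y$, equal to $y$ on $[-1,1]$, with $|\hat y|\le2$. In the running cost, replace $\psi(y)$ by $j\hat y$ for $x\le4$, and by $\hat y$ for $x>4$. Since $b'=0$ on $[2,6]$, the running cost is now $C^\infty$ in the state. Remove the closed disc of radius $1/2$ centered at $(7.5,-0.5)$ from the free space.

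Every solution now has $y>0$. Its cost is at least $x+\lambda(D-10|y|+10y)=x+\lambda D$. Take $j=1$, with a small positive $u$ until $x=4$ and $u=1$ afterwards. This shows that $c^*=8$.

For $2\le x\le6$, the cost is at least $x+\lambda(D-10|y|)$, with equality if $j=\operatorname{sign}y$ throughout. Require decoys to use $j=\operatorname{sign}u$. Then (5) and the bound on the cost of a decoy remain valid, and the preceding proof applies with $p=1$. ∎

## Appendix C

**Proof of Theorem 18.** Let $O=\{0\}\cup\{|x|\ge10r\}\subset\mathbb R^2$, $x_0=(-2R,0)$ and $T=20r$. The free space $F$ is an annulus around the disc $\mathcal B_R(0)$, and the robot is unpinched. Let $V=d_F(x_0,\cdot)$, with $d_F$ as in Appendix A. Put $v=(R,0)$ and
$$\Omega=\{x\in F:V(x)<V(v)\}.$$

*Every closed $r$-ball containing $v$ has an interior point in $\Omega$.* All points of the circle $|x|=R$ other than $v$ have $V<V(v)$. This settles the case in which the interior of the ball meets the circle. Otherwise, since $r>R$, the ball lies outside the disc and is tangent to it at $v$. For small $s>0$, its interior then contains $(R+s^2/r,\,s)$, where $V\le V(v)-s+O(s^2)$.

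The centers of these balls form a compact set. Hence there are $x_1,\dots,x_m\in\Omega$ and $\eta>0$ such that $V(x_i)<V(v)-2\eta$, and every closed $r$-ball meeting $\mathcal B_\eta(v)$ contains some $\mathcal B_\eta(x_i)$. Choose an open ball $N\subset\mathcal B_\eta(v)$ around $v$ that is not visible from the root, and on which $V>V(v)-\eta$ wherever $V$ is defined.

Let $E$ be the event that, at some finite time, each $\mathcal B_\eta(x_i)$ contains a node of cost below $V(x_i)+\eta$. By Lemma 7, no node in $N$ is selected after that time.

*The event $E$ has positive probability.* Take a convex polygon $P$, symmetric about the horizontal axis, that has $x_0$ as a vertex and contains the disc in its interior. Choose it close to the convex hull of $x_0$ and the disc. Each $x_i$ can then be reached by a path of length below $V(x_i)+\eta/2$ of the following form. It follows the upper or lower boundary of $P$ to a vertex, possibly $x_0$ itself, and then one segment in $F$.

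First build the two chains of vertices. Then attach the points $x_i$, in decreasing order of the costs of their parents. At each step there is an open set of samples whose selection ball contains the required parent and no other vertex of $P$. Every $x_i$ already attached is strictly more expensive than that parent, so the parent is selected. There are finitely many steps, and all these conditions survive small perturbations. Hence $\mathbb P(E)>0$.

*On $E$ the limit is not optimal.* Let the goal be an open ball around $v$. Make it so small that every shortest path from $x_0$ to a point of $\overline{\mathbb X_G}\cap\overline F$ contains an arc of the circle inside $N$. Paths around the disc can be approximated within $F$, so $c^*=\inf_{\mathbb X_G\cap F}V$.

Suppose that $E$ occurs and that the tree has solutions with lengths tending to $c^*$. When parameterized at constant speed, a subsequence converges uniformly to one of these shortest paths. A limit of segments is not a circular arc. So all late members of the subsequence have a nonterminal vertex in $N$.

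Such a vertex was selected, so it is one of the finitely many nodes in $N$ that existed when $E$ occurred. Each of these nodes has cost strictly above $V$, because a shortest path lying in the open set $F$ is a segment, and $N$ is not visible from the root. Let $\varepsilon_0>0$ be the least such excess. Every solution through one of these nodes costs at least $c^*+\varepsilon_0$, a contradiction. ∎
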